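# Inductive Inference of Approximations for Arbitrary Classes of Recursive Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies behaviorally correct learning from positive data with a finite but not *a priori* bounded number of anomalies. Lange, Grieser, and Zeugmann characterized the indexable classes learnable in this model by finite tell-tale sets, and proved that hypotheses with uniformly decidable membership suffice for them. We remove the assumption that the class is indexable.

An arbitrary class of recursive concepts is learnable iff its members have finite tell-tale sets in some recursively enumerable family comprising the class. If the class itself has an effective list of grammars, tell-tale sets within the class are enough. A learnable class can be learned with uniformly decidable hypotheses iff it is contained in an indexable class.

We also determine how far recursiveness can be relaxed. For a recursively enumerable set $A$, the characterization holds for all classes of $A$-recursive concepts iff $A$ is low. Finally, a stronger tell-tale condition characterizes learnability for all classes of recursively enumerable concepts, and shows that set-driven learners always suffice.

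## 1 Introduction

In Gold's [9] model of inductive inference, a learner reads a list of all elements of an unknown concept and outputs a sequence of hypotheses. We consider the version due to Case and Lynes [5] in which almost every hypothesis must describe a finite variant of the target. It is called behaviorally correct learning with finitely many anomalies, or $Bc^*$-learning.

Since Angluin [1], learnability from positive data has been described by tell-tale sets. In the present setting, a tell-tale of a concept $c$ is a finite set $T\subseteq c$ such that every concept of the class lying between $T$ and $c$ is a finite variant of $c$. For learners that need not be computable, such sets are necessary and sufficient (cf. Cipriani *et al.* [8] for a general form of this fact). The same condition governs language generation with approximate breadth (cf. Kalavasis *et al.* [12], and also Charikar and Pabbaraju [7]).

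For computable learners, the known characterization concerns *indexable* classes, that is, classes given by an effective list of decision procedures. Baliga *et al.* [2] proved that such a class is $Bc^*$-learnable iff its members have tell-tales. Lange, Grieser, and Zeugmann [13, Theorem 10] showed that the hypotheses can then be taken from a space with uniformly decidable membership. We are not aware of an extension of these theorems beyond indexable classes. De Jongh and Kanazawa [11] extended Angluin's theorem to classes given by grammars, but they treat exact identification with syntactic convergence. Berger *et al.* [3] studied decidable hypotheses for general classes, again without anomalies.

Indexability excludes important learnable classes. By a theorem of Harrington (cf. Case and Smith [6]), the class of the graphs of all recursive functions is $Bc^*$-learnable, and it is not even contained in an indexable class.

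Our main result, Theorem 2, applies to every class $\mathcal C$ of recursive concepts. It states that $\mathcal C$ is $Bc^*$-learnable iff there is a recursively enumerable family comprising $\mathcal C$ in which each member of $\mathcal C$ has a tell-tale. Neither the tell-tales nor the decision procedures need to be given effectively. Theorem 4 adds that decidable hypotheses can be used whenever the learnable class is contained in an indexable class, which is also necessary. The results of [2] and [13] quoted above, as well as Harrington's theorem, are special cases.

Along the way we characterize $Bc^*$-learning for all classes of recursively enumerable concepts by a stronger condition (Theorem 1). Ordinary tell-tales do not suffice in that generality. Among the recursively enumerable degrees, they suffice exactly for the low ones (Theorem 5).

## 2 Preliminaries

### 2.1 Basic Notions

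The learning domain is $\mathbb N$. Tuples are coded by $\langle\cdots\rangle$, and $[0,z]=\{0,\dots,z\}$. We write $X\subseteq^*Y$ if $X\setminus Y$ is finite. We write $X=^aY$ if the symmetric difference has at most $a$ elements, and $X=^*Y$ if it is finite. An intersection of no sets is $\mathbb N$. Finite sets are given to algorithms as explicit lists.

Let $(\varphi_j)_{j\in\mathbb N}$ be an acceptable programming system, let $W_j$ be the domain of $\varphi_j$, and let $K$ be the halting problem. We call $j$ a *grammar* for the recursively enumerable (r.e.) set $W_j$. The sets r.e. in $A$ are denoted by $W^A_e$, and $A'$ is the jump of $A$. The set $A$ is *low* if $A'\le_TK$. Every recursive set is low.

A *concept* is a non-empty r.e. set. A *class* is any set of concepts, with no effectivity assumed. A family $\mathcal H=(h_j)_{j\in\mathbb N}$ of possibly empty sets is called

- *indexed* if "$x\in h_j$" is decidable in $x$ and $j$,
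- *r.e.* if $h_j=W_{f(j)}$ for a recursive function $f$,
- *limiting r.e.* if $h_j=W_{f(j)}$ for a total $K$-recursive function $f$.

The family *comprises* a class if every concept of the class occurs in it. A class is *indexable* (*r.e.*) if it consists of exactly the members of an indexed (r.e.) family.

We use the following standard facts.

**Proposition 1 (cf. Soare [15]).**

(1) *Every total $K$-recursive function $g$ has the form $g(v)=\lim_s g(v,s)$, where $g(v,s)$ is recursive.*

(2) *For every $\Pi_2$ predicate $P$ there is an r.e. family $(Z_v)_{v\in\mathbb N}$ such that $Z_v=\mathbb N$ if $P(v)$ holds, and $Z_v$ is finite otherwise.*

(3) *A set is r.e. in $K$ iff it is $\Sigma_2$. The set $\{e\mid W_e\text{ is infinite}\}$ is not $\Sigma_2$.*

### 2.2 Learning Models and Tell-Tale Sets

A *text* for a concept $c$ is an infinite sequence $t$ whose set of entries is $c$. Its initial segment of length $y+1$ is $t_y$. For a finite sequence $\sigma$, let $\mathit{content}(\sigma)$ be its set of entries. We say that $\sigma$ is *over* $X$ if $\mathit{content}(\sigma)\subseteq X$. Concatenation is denoted by $\diamond$. We fix an effective list $(\rho_r)_{r\in\mathbb N}$ of all non-empty finite sequences such that $\rho_r$ is over $[0,r]$.

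An *inductive inference machine* (IIM) is a partial recursive map $M$ from non-empty finite sequences to numbers. These are read as indices in an r.e. family, the *hypothesis space*. By $M[\sigma]$ we denote the set with index $M(\sigma)$, and we put $M[\sigma]=\emptyset$ if $M(\sigma)$ is undefined. Let $(M_e)_{e\in\mathbb N}$ be an effective list of all IIMs, with their outputs read as grammars.

**Definition 1 (Gold [9], Case and Lynes [5]).** *Let $a\in\mathbb N\cup\{*\}$. An IIM $M$ **$Bc^a$-learns** $c$ iff, for every text $t$ for $c$, all values $M(t_y)$ are defined and $M[t_y]=^ac$ for almost all $y$. It **$Lim^a$-learns** $c$ iff, in addition, each sequence $(M(t_y))_{y\in\mathbb N}$ is eventually constant. It learns a class iff it learns all its members.*

Let $Bc^*Txt_{re}$ be the collection of all classes that are $Bc^*$-learnable with respect to some r.e. family, or equivalently with respect to $(W_j)_{j\in\mathbb N}$. Let $Bc^*Txt_{dec}$ be the collection of those learnable with respect to some indexed family. The type $Bc^*Txt$ of [13] consists of the indexable classes in $Bc^*Txt_{dec}$.

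A learner can be made total. On input $\sigma$, use the longest initial segment on which it halts within $|\sigma|$ steps, and output $0$ if there is none. An IIM is *consistent* if $\mathit{content}(\sigma)\subseteq M[\sigma]$, and *set-driven* if $M(\sigma)$ depends only on $\mathit{content}(\sigma)$. Both conditions refer to initial segments of texts for the target class.

The locking sequence argument of Blum and Blum [4] takes the following form.

**Proposition 2 (cf. Jain *et al.* [10]).** *If $M$ $Bc^a$-learns $c$, then there is a non-empty sequence $\sigma$ over $c$, called a locking sequence, such that $M[\sigma\diamond\tau]=^ac$ for all $\tau$ over $c$. If $M$ $Lim^a$-learns $c$, one can also achieve $M(\sigma\diamond\tau)=M(\sigma)$ for all these $\tau$.*

**Definition 2.** *A **tell-tale** of $c$ in a class or family $\mathcal H$ is a finite set $T\subseteq c$ such that, for every member $h$ of $\mathcal H$, $T\subseteq h\subseteq c$ implies $h=^*c$.*

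This is the theorem we extend.

**Proposition 3 (Lange, Grieser, and Zeugmann [13]).** *An indexable class $\mathcal C$ belongs to $Bc^*Txt_{dec}$ iff every $c\in\mathcal C$ has a tell-tale in $\mathcal C$.*

Our proofs pass through a variant in which the test $h\subseteq c$ is replaced by a finite one.

**Definition 3.** *A **marking** of $\mathcal H=(h_j)_{j\in\mathbb N}$ is a family of finite sets $S_j\subseteq h_j$. It is recursive ($K$-recursive) iff the map $j\mapsto S_j$ is. Given a marking, a **strong tell-tale** of $c$ is a finite set $T\subseteq c$ such that, for all $j$,*

$$T\subseteq h_j\ \text{ and }\ S_j\subseteq c\quad\Longrightarrow\quad c\subseteq^*h_j .$$

Since $S_j\subseteq h_j$, every strong tell-tale is a tell-tale in $\mathcal H$.

## 3 Learning from Positive Data

We first characterize learnability by strong tell-tales. We then show that ordinary tell-tales suffice for recursive concepts, and finally turn to decidable hypotheses.

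### 3.1 The Case of Recursively Enumerable Concepts

The first lemma turns a learner into a family. Each candidate set is enlarged, beyond a cutoff, by what the learner conjectures after possible locking sequences. A large cutoff leaves a learned concept unchanged. A candidate that imitates a learned concept too closely absorbs almost all of it.

**Lemma 1.** *Let $M$ $Bc^*$-learn $\mathcal C$, and let $\mathcal B=(b_n)_{n\in\mathbb N}$ be an r.e. family comprising $\mathcal C$. Then there are an r.e. family $\mathcal H$ comprising $\mathcal C$ and a recursive marking of $\mathcal H$ for which every $c\in\mathcal C$ has a strong tell-tale. If $\mathcal B$ and the hypothesis space of $M$ are indexed families, then $\mathcal H$ can be chosen indexed.*

*Proof.* We may assume that $\mathcal C\neq\emptyset$ and that $M$ is total. Call a triple $q=(n,k,z)$ *admissible* if $n,k\le z$ and $\rho_k$ is over $b_n$. For such $q$, put $S_q=\mathit{content}(\rho_k)$ and

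$$h_q=b_n\ \cup\ \bigcup\bigl\{\,M[\rho_r\diamond\rho_k]\setminus[0,z]\ \bigm|\ r\le n,\ \rho_r\text{ is over }b_n\,\bigr\}.$$

The admissible triples form an infinite r.e. set. Enumerating it gives an r.e. family $\mathcal H$ with a recursive marking. Under the additional assumption, membership in $h_q$ is uniformly decidable. In either case,

$$b_n\subseteq h_q\qquad\text{and}\qquad h_q\cap[0,z]\subseteq b_n. \tag{$*$}$$

*Claim 1. $\mathcal H$ comprises $\mathcal C$.*

Let $c=b_n\in\mathcal C$, and let $t$ be a text for $c$. Consider the finitely many $r\le n$ for which $\rho_r$ is over $c$. Each $\rho_r\diamond t$ is a text for $c$. Hence there is a $y$ such that $M[\rho_r\diamond t_y]=^*c$ for all these $r$. Choose $k$ with $\rho_k=t_y$, and choose $z\ge n,k$ such that all the finite sets $M[\rho_r\diamond t_y]\setminus c$ lie in $[0,z]$. Then $q=(n,k,z)$ is admissible and $h_q=c$.

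*Claim 2. Every $c\in\mathcal C$ has a strong tell-tale.*

Let $\rho_r$ be a locking sequence for $M$ and $c$. For each $n<r$ with $c\not\subseteq b_n$, choose $x_n\in c\setminus b_n$. Let $z_0$ be an upper bound for these elements. Only finitely many admissible triples $q$ have a third component below $z_0$. For each of them with $c\not\subseteq h_q$, choose $y_q\in c\setminus h_q$. Let $T$ consist of $\mathit{content}(\rho_r)$ and all the chosen elements.

Let $q=(n,k,z)$ be admissible with $T\subseteq h_q$ and $S_q\subseteq c$. If $c\subseteq h_q$, there is nothing to prove. Otherwise $z\ge z_0$, by the choice of the elements $y_q$. Moreover, $c\not\subseteq b_n$ by $(*)$. If $n<r$, then $x_n\in h_q\cap[0,z]\subseteq b_n$, which is false.

Thus $r\le n\le z$, and $\mathit{content}(\rho_r)\subseteq h_q\cap[0,z]\subseteq b_n$. So $r$ contributes to the union defining $h_q$, and $M[\rho_r\diamond\rho_k]\subseteq^*h_q$. As $\rho_k$ is over $c$, we have $M[\rho_r\diamond\rho_k]=^*c$. Therefore $c\subseteq^*h_q$. □

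For the converse direction, let a family with a marking be given. For finite $D$ and $y\in\mathbb N$, put

$$G(D,y)=\bigcap\{\,h_j\mid j\le y,\ S_j\subseteq D\subseteq h_j\,\}.$$

The test $S_j\subseteq D\subseteq h_j$ has the form used by Angluin [1]. Intersecting all sets that pass such a test is also the method of Li *et al.* [14] for non-effective language generation.

**Lemma 2.**

(1) *Always $D\subseteq G(D,y)$.*

(2) *Let $c=h_m$ have the strong tell-tale $T$. If $T\cup S_m\subseteq D\subseteq c$ and $y\ge m$, then $G(D,y)\subseteq c$ and $G(D,y)=^*c$.*

(3) *For a limiting r.e. family with a $K$-recursive marking, a grammar for $G(D,y)$ can be computed with oracle $K$. For an indexed family with a recursive marking, the sets $G(D,y)$ are uniformly decidable.*

*Proof.* Assertion (1) is immediate. In (2), the index $m$ passes the test, so $G(D,y)\subseteq c$. Each of the finitely many $j$ that pass satisfies $T\subseteq h_j$ and $S_j\subseteq c$, and hence $c\subseteq^*h_j$. In (3), the test is $K$-recursive in the first case and recursive in the second. □

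**Theorem 1.** *For every class $\mathcal C$, the following are equivalent.*

(1) *$\mathcal C\in Bc^*Txt_{re}$.*

(2) *Some r.e. family comprising $\mathcal C$ has a recursive marking for which every $c\in\mathcal C$ has a strong tell-tale.*

(3) *Some limiting r.e. family comprising $\mathcal C$ has a $K$-recursive marking for which every $c\in\mathcal C$ has a strong tell-tale.*

(4) *Some total, set-driven, and consistent IIM $Bc^*$-learns $\mathcal C$ with respect to $(W_j)_{j\in\mathbb N}$.*

*Proof.* Lemma 1 with $b_n=W_n$ shows that (1) implies (2). Trivially, (2) implies (3) and (4) implies (1).

Assume (3). By Lemma 2 and Proposition 1(1), there is a recursive function $g$ such that $\lim_s g(D,s)$ is a grammar for $G(D,\mathit{card}(D))$. The relation $h_j=D$ is $K$-recursive, so "no $h_j$ equals $D$" is $\Pi_2$. Let $(Z_D)$ be the corresponding family from Proposition 1(2).

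**IIM $M$:** "On input $\sigma$, let $D=\mathit{content}(\sigma)$. Compute from $D$ a grammar for

$$D\ \cup\ \bigl(Z_D\cap\{x\mid x\in W_{g(D,x)}\}\bigr)$$

and output it."

This machine is total, set-driven, and consistent. Let $t$ be a text for $c=h_m\in\mathcal C$, and let $T$ be a strong tell-tale of $c$.

*Case 1. $c$ is finite.*

Eventually $D=c=h_m$. Then $Z_D$ is finite, so the hypothesis is finite and hence a finite variant of $c$.

*Case 2. $c$ is infinite.*

Eventually $T\cup S_m\subseteq D$ and $\mathit{card}(D)\ge m$. If some $h_j$ were equal to $D$, then $T\subseteq h_j$ and $S_j\subseteq c$ would give $c\subseteq^*D$, which is impossible. Hence $Z_D=\mathbb N$. Since $g(D,x)$ has its final value for almost all $x$, the hypothesis is a finite variant of $G(D,\mathit{card}(D))$. By Lemma 2, it is a finite variant of $c$. □

Two devices in this learner are known. Evaluating a limit inside a hypothesis, at the cost of finitely many errors, goes back to Harrington's proof in [6]. Making a hypothesis finite in order to handle finite targets set-drivenly is taken from [13, Theorem 6], which concerns $Lim^*$-learning of indexable classes.

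### 3.2 The Case of Recursive Concepts

An r.e. family offers no direct way to test $h_j\subseteq c$, even with oracle $K$. We therefore mark $h_j$ with one element from each of the first few r.e. sets that it meets. If $c$ is recursive, its complement is among these sets for almost all $j$, and we never need to know its index.

**Lemma 3.** *Let $A$ be low, and let $\mathcal H$ be a limiting r.e. family. There is a $K$-recursive marking for which every $A$-recursive concept that has a tell-tale in $\mathcal H$ also has a strong tell-tale.*

*Proof.* Put

$$S_j=\{\,\min(h_j\cap W^A_e)\mid e\le j,\ h_j\cap W^A_e\neq\emptyset\,\}.$$

Given a grammar for $h_j$, the oracle $A'$ decides whether $h_j\cap W^A_e$ is empty, and otherwise finds its least element. Since $A'\le_TK$, the marking is $K$-recursive.

Let $c$ be $A$-recursive with tell-tale $T$, and choose $e$ with $W^A_e=\mathbb N\setminus c$. Enlarge $T$ to $T'$ by adding one element of $c\setminus h_j$ for each $j<e$ with $c\not\subseteq h_j$.

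Suppose that $T'\subseteq h_j$ and $S_j\subseteq c$. If $j<e$, then $c\subseteq h_j$. If $j\ge e$, then $h_j\cap W^A_e=\emptyset$, since otherwise $S_j$ would contain an element outside $c$. In this case $T\subseteq h_j\subseteq c$, and so $h_j=^*c$. □

We can now prove the main result.

**Theorem 2.** *Let $\mathcal C$ be any class of recursive concepts or, more generally, of concepts recursive in one low set $A$. The following are equivalent.*

(1) *$\mathcal C\in Bc^*Txt_{re}$.*

(2) *There is an r.e. family comprising $\mathcal C$ in which every $c\in\mathcal C$ has a tell-tale.*

(3) *There is a limiting r.e. family comprising $\mathcal C$ in which every $c\in\mathcal C$ has a tell-tale.*

*Proof.* Necessity. By Theorem 1, (1) implies (2), since strong tell-tales are tell-tales. Clearly, (2) implies (3).

Sufficiency. Given (3), Lemma 3 supplies the marking required in Theorem 1(3). □

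Members of the family that lie outside $\mathcal C$ need not be recursive and need not have tell-tales. If the class can be enumerated, it can serve as the family. The condition of Proposition 3 then carries over unchanged.

**Corollary 3.** *Let $\mathcal C=\{W_i\mid i\in I\}$ be a class of recursive concepts, where $I$ is r.e. or merely $\Sigma_2$. Then $\mathcal C\in Bc^*Txt_{re}$ iff every $c\in\mathcal C$ has a tell-tale in $\mathcal C$.*

*Proof.* A tell-tale in a family comprising $\mathcal C$ is a tell-tale in $\mathcal C$. Conversely, a non-empty $\Sigma_2$ set is the range of a total $K$-recursive function. Now apply Theorem 2. □

An r.e. class of recursive concepts need not be comprised by any indexed family. An example is formed by the concepts

$$\{\langle e,0\rangle\}\cup\{\langle e,x+1\rangle\mid \varphi_e\text{ is defined on }[0,x]\text{ and }\varphi_e(x)=1\},\qquad e\in\mathbb N.$$

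An indexed family comprising them would yield an indexed family of all recursive sets.

To see that Theorem 2 contains Harrington's theorem, let $I$ be the set of all $e$ for which there is an $n$ such that $\varphi_e$ is defined on $[0,n]$ and no $\varphi_{e'}$ with $e'<e$ is defined and equal to $\varphi_e$ throughout $[0,n]$. This set is $\Sigma_2$. So the graphs of the functions $\varphi_e$, $e\in I$, form a limiting r.e. family.

Let $f$ be a recursive function with least index $m$. Choose $n$ such that no $\varphi_e$ with $e<m$ agrees with $f$ throughout $[0,n]$. Then $m\in I$. Let $T$ be the graph of $f$ on $[0,n]$, and suppose that $e\in I$ and $T\subseteq\mathrm{graph}(\varphi_e)\subseteq\mathrm{graph}(f)$. The choice of $n$ excludes $e<m$, and the definition of $I$ excludes $e>m$. Hence $T$ is a tell-tale.

In this example, Condition (3) even holds with equality in place of $=^*$. Yet the class is not $Bc^a$-learnable for any $a\in\mathbb N$ (cf. [6]). Thus no fixed bound on the number of anomalies can be obtained from that stronger condition.

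### 3.3 The Case of Decidable Hypotheses

Next we determine when grammars can be replaced by uniformly decidable hypotheses.

**Theorem 4.** *For every class $\mathcal C$, the following are equivalent.*

(1) *$\mathcal C\in Bc^*Txt_{dec}$.*

(2) *$\mathcal C\in Bc^*Txt_{re}$, and some indexed family comprises $\mathcal C$.*

(3) *There is an indexed family comprising $\mathcal C$ in which every $c\in\mathcal C$ has a tell-tale.*

(4) *Some consistent IIM $Bc^*$-learns $\mathcal C$ with respect to an indexed family in such a way that, on every text for every $c\in\mathcal C$, almost all hypotheses are subsets of $c$.*

*Proof.* Assume (1). The finite variants of the hypotheses form an indexed family comprising $\mathcal C$. So Lemma 1 gives an indexed family with a recursive marking and strong tell-tales, which proves (3). By Lemma 2, conjecturing $G(\mathit{content}(t_y),y)$ on input $t_y$ proves (4).

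Clearly, (4) implies (1). By Theorem 2, (3) implies (2). It remains to derive (1) from (2).

Let $(b_n)_{n\in\mathbb N}$ be an indexed family comprising $\mathcal C$. Form the sets $G(D,y)$ from the family and marking of Theorem 1(2). We look for a decidable set between $G(D,y)$ and the target. As in the proof of [13, Theorem 10], we descend through consistent candidates. Put

$$I_r(D)=\bigcap\{\,b_n\mid n<r,\ D\subseteq b_n\,\}.$$

These sets are uniformly decidable and decrease with $r$, and $I_0(D)=\mathbb N$. Let $r(D,y)$ be the greatest $r\le y$ with $G(D,y)\subseteq I_r(D)$. Inclusion of an r.e. set in a set with a given decision procedure is decidable with oracle $K$. Hence $r(D,y)=\lim_s r(D,y,s)$ for a recursive function $r(D,y,s)$. The sets

$$\hat h_{D,y}=\{\,x\mid x\in I_{r(D,y,x)}(D)\,\}$$

form an indexed family, and $\hat h_{D,y}=^*I_{r(D,y)}(D)$.

**IIM $M$:** "On input $t_y$, let $D=\mathit{content}(t_y)$ and output the index of $\hat h_{D,y}$."

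Let $t$ be a text for $c=b_n\in\mathcal C$. For all sufficiently large $y>n$, Lemma 2 gives $G(D,y)\subseteq c$ and $G(D,y)=^*c$. Also for large $y$, every $b_{n'}$ with $n'\le n$ that contains $D$ contains $c$, and so $I_{n+1}(D)=c$. It follows that $r(D,y)\ge n+1$ and

$$G(D,y)\subseteq I_{r(D,y)}(D)\subseteq c .$$

Therefore $\hat h_{D,y}=^*c$. □

For instance, every $Bc^*$-learnable class of context-sensitive languages, however complicated its set of indices, can be learned with uniformly decidable hypotheses that eventually err only by omission.

## 4 Limits of the Characterizations

We first show that lowness is the exact boundary for Theorem 2 among the r.e. degrees.

**Theorem 5.** *Let $A$ be an r.e. set. Conditions (1) and (2) of Theorem 2 are equivalent for all classes of $A$-recursive concepts iff $A$ is low. If $A$ is not low, there is an r.e. class $\mathcal C\notin Bc^*Txt_{re}$ of $A$-recursive concepts in which every concept has a tell-tale with at most one element.*

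*Proof.* By Theorem 2, it suffices to prove the last assertion. Since $A$ is r.e. and not low, $A'$ is $\Sigma_2$ but not $\Pi_2$.

Fix a recursive enumeration $(A_s)_{s\in\mathbb N}$ of $A$. Define $B$ by letting $\langle n,s\rangle\notin B$ iff the $n$th oracle machine, on input $n$ and with oracle $A_s$, halts within $s$ steps and receives only answers that are correct for $A$. Then $B$ is $A$-recursive. It is r.e., since an answer is incorrect exactly when a queried number enters $A$ after stage $s$. Moreover,

$$n\notin A'\iff\langle n,s\rangle\in B\text{ for all }s.$$

As the complement of $A'$ is $\Pi_2$, we can also fix a recursive predicate "$u$ is an $n$-stage" such that there are infinitely many $n$-stages iff $n\notin A'$.

Uniformly in $e$, we construct a class $\mathcal C_e$ that $M_e$ does not learn. Write $a_x=\langle e,0,x\rangle$ and $d_{p,s}=\langle e,p+1,s\rangle$, and put

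$$E=\{d_{\langle k,n\rangle,s}\mid k\in\mathbb N,\ \langle n,s\rangle\in B\},\qquad c=E\cup\{a_x\mid x\in\mathbb N\}.$$

Let $(\sigma_i)_{i\in\mathbb N}$ be an effective list of the non-empty finite sequences over $c$ in which each occurs infinitely often.

For each $p=\langle k,n\rangle$, the following procedure enumerates a set $Y_p$. It starts with $i=z=0$.

*Stage $u$.* Execute (A) and then (B).

(A) Check whether some $a_x$ with $x\ge z$ appears in $M_e[\sigma_k\diamond\sigma_i]$ within $u$ steps. If so, take the least such $x$, declare *task $i$ completed with witness $x$*, and set $z=x+1$ and $i=i+1$.

(B) If $u$ is an $n$-stage, put $z$ into $Y_p$ and set $z=z+1$.

The set $Y_p$ is enumerated in increasing order, so it is recursive. The witnesses are pairwise distinct, and none belongs to $Y_p$.

Call $p=\langle k,n\rangle$ *successful* if $n\notin A'$ and its procedure completes all tasks. This is a $\Pi_2$ property. By Proposition 1(2), there are uniformly r.e. sets $Z_p$ such that $Z_p=\mathbb N$ if some $p'<p$ is successful, and $Z_p$ is finite otherwise. Define

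$$c_p=E\ \cup\ \{d_{p,s}\mid s\in\mathbb N\}\ \cup\ \mathit{content}(\sigma_k)\ \cup\ \{a_x\mid x\in Y_p\cup Z_p\}.$$

Let $\mathcal C_e$ consist of $c$ and all $c_p$, and let $\mathcal C=\bigcup_e\mathcal C_e$. This is an r.e. class, and each of its concepts is $A$-recursive.

*Claim 1. Let $p=\langle k,n\rangle$. Then $c_p\subseteq c$ iff $n\notin A'$. If $n\notin A'$ and $p$ is not the least successful number, then $c_p=^*c$.*

The first assertion follows from the choice of $B$. Let $n\notin A'$. If $p$ is not successful, then (A) changes $z$ only finitely often, while (B) acts infinitely often. So $Y_p$ is cofinite. If $p$ is successful but not least, then $Z_p=\mathbb N$.

*Claim 2. Every concept has a tell-tale in $\mathcal C$ with at most one element.*

Concepts belonging to different $e$ are disjoint, so it suffices to work within $\mathcal C_e$. If $c_p\not\subseteq c$, choose $d_{p,s}\notin c$. No other concept contains this element, so it forms a tell-tale of $c_p$.

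Now let $c'\in\mathcal C_e$ with $c'\subseteq c$. Suppose that $c''\in\mathcal C_e$ satisfies $c''\subseteq c'$ and $c''\neq^*c'$. Then $c''\subseteq c$ and $c''\neq^*c$. By Claim 1, there is at most one such $c''$. If it exists, one element of $c'\setminus c''$ forms a tell-tale of $c'$. Otherwise the empty set does.

*Claim 3. If $M_e$ $Bc^*$-learns $c$, then some $p$ is successful.*

Let $\sigma_k$ be a locking sequence for $M_e$ and $c$. Let $R$ be the set of all $n$ for which the procedure for $\langle k,n\rangle$ completes all tasks. This set is $\Pi_2$.

Let $n\in A'$, and suppose that $i$ is the least task that is never completed. There are only finitely many $n$-stages, so $z$ is eventually constant. But $M_e[\sigma_k\diamond\sigma_i]$ contains almost all $a_x$, so task $i$ is completed after all. Thus $A'\subseteq R$. Since $A'$ is not $\Pi_2$, there is an $n\in R\setminus A'$, and $\langle k,n\rangle$ is successful.

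*Claim 4. If $p=\langle k,n\rangle$ is the least successful number, then $M_e$ does not $Bc^*$-learn $c_p$.*

Here $Z_p$ is finite and $c_p\subseteq c$. Let $t$ be a text for $c_p$. Then $\sigma_k\diamond t$ is a text for $c_p$, too. For each $y$, we have $t_y=\sigma_i$ for infinitely many $i$. The witnesses of these tasks give infinitely many $a_x\in M_e[\sigma_k\diamond t_y]$ with $x\notin Y_p$. Only finitely many of them lie in $c_p$. Hence $M_e[\sigma_k\diamond t_y]\neq^*c_p$ for every $y$.

By Claims 3 and 4, no $M_e$ learns $\mathcal C$. □

In Corollary 3, $\Sigma_2$ cannot be replaced by $\Pi_2$. Consequently, the comprising family cannot be omitted from Theorem 2. The proof is the usual diagonalization against locking sequences (cf. [10]), together with a count of quantifiers. From now on, let $R_e=\{\langle e,2x\rangle\mid x\in\mathbb N\}$.

**Theorem 6.** *There is a $\Pi_2$ set $I$ such that $\mathcal C=\{W_i\mid i\in I\}$ is comprised by an indexed family, every $c\in\mathcal C$ has a tell-tale in $\mathcal C$, and $\mathcal C\notin Bc^*Txt_{re}$.*

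*Proof.* Call $r$ *$e$-large* if $\rho_r$ is over $R_e$ and $M_e[\rho_r\diamond\tau]$ is infinite for all $\tau$ over $R_e$. For each $e$, let $\mathcal C$ contain $R_e$, and also $\mathit{content}(\rho_r)$ for the least $e$-large $r$ if there is one.

Every concept has at most one proper subset in $\mathcal C$, so tell-tales exist. If $M_e$ learns $R_e$, an $e$-large number exists by Proposition 2. For the least one, $r$, the machine fails on every text for $\mathit{content}(\rho_r)$ that starts with $\rho_r$.

Being $e$-large is $\Pi_2$. Being the least $e$-large number is therefore of the form $\exists u\,P(e,r,u)$ with $P$ in $\Pi_2$. Put $b_{2e}=R_e$ and $b_{2\langle e,r,u\rangle+1}=\mathit{content}(\rho_r)$. In this indexed family, $\mathcal C$ is given by the $\Pi_2$ set consisting of the even numbers and all $2\langle e,r,u\rangle+1$ with $P(e,r,u)$. Let $I$ be its image under a strictly increasing recursive translation into grammars. □

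Finally, the set-driven learners of Theorem 1 cannot always be given decidable hypotheses, and Theorem 4 does not extend to the stricter models.

**Theorem 7.**

(1) *There is an indexable class in $Bc^*Txt_{dec}$ that no set-driven IIM $Bc^*$-learns with respect to an indexed family.*

(2) *There is an r.e. class, comprised by an indexed family and $Lim^0$-learnable with respect to $(W_j)_{j\in\mathbb N}$, that is neither $Lim^*$-learnable nor $Bc^a$-learnable for any $a\in\mathbb N$ with respect to an indexed family.*

*Proof.* (1) Let $F_{e,k}=\{\langle e,2x\rangle\mid x\le k\}$. Say that $p=\langle k,z\rangle$ is *$e$-refuted* if $\varphi_e(\langle e,k,x\rangle)=0$ for some $x\ge z$. Fix an enumeration of this r.e. relation in stages. The class contains all $R_e$. In addition, for each $e$ and $p=\langle k,z\rangle$ such that all $p'<p$ are $e$-refuted, it contains the finite concept

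$$F_{e,k}\cup\{\langle e,2u+1\rangle\mid p\text{ is first seen to be }e\text{-refuted at stage }u\}.$$

The relevant pairs $(e,p)$ form an r.e. set, and membership is uniformly decidable. So the class is indexable. Each $R_e$ has at most one proper subset in the class, which comes from the least $p$ that is not $e$-refuted. Hence tell-tales exist, and Proposition 3 applies.

Suppose that a set-driven IIM $M$ learns the class with respect to an indexed family. Choose $e$ such that, for all $e',k,x$, the value $\varphi_e(\langle e',k,x\rangle)$ is $1$ if the hypothesis of $M$ on content $F_{e',k}$ contains $\langle e',2x\rangle$, and is $0$ otherwise. Since $M$ learns $R_e$, some $p$ is not $e$-refuted. For the least such $p=\langle k,z\rangle$, the finite set $F_{e,k}$ belongs to the class, while the hypothesis of $M$ on it is infinite. This is a contradiction.

(2) Take the concepts $L_e=\{\langle e,2x\rangle\mid x\le \mathit{card}(W_e)\}$. Each is some $F_{e,k}$ or $R_e$, and the first datum determines a grammar for it. Suppose that a total IIM $M$ learns this class with respect to an indexed family in one of the two stated senses. Then $W_e$ is infinite iff there are $a'\in\mathbb N$ and a non-empty $\sigma$ over $L_e$ such that

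$$M[\sigma\diamond\tau]=^{a'}R_e\quad\text{for all }\tau\text{ over }R_e .$$

Indeed, if $L_e=R_e$, this follows from Proposition 2. If $L_e$ is finite, such a $\sigma$ would make $M$ fail on $L_e$. Since the hypotheses are uniformly decidable, the condition is $\Sigma_2$. This contradicts Proposition 1(3). □

## 5 Conclusions

The tell-tale characterization of $Bc^*$-learning does not depend on an effective list of decision procedures. It holds unchanged for classes of recursive concepts given by grammars. It holds for all classes of recursive concepts once the tell-tales are taken in a comprising r.e. family. Decidable hypotheses suffice for a learnable class exactly when some indexed family comprises it.

The proofs use recursiveness only to reduce the test $h_j\subseteq c$ to a finite test that can be found in the limit. This reduction remains available below a low set, and Theorem 5 shows that the characterization fails below every r.e. set that is not low. Strong tell-tales cover all classes of r.e. concepts.

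These characterizations concern a finite but unbounded number of anomalies. We have not obtained a corresponding description of $Bc^a$-learning for arbitrary classes and fixed $a\in\mathbb N$. The class of all recursive functions and Theorem 7(2) show that it would have to take a different form.
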